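# Linear, smoothed and average-case bounds on the number of scalarizations in multiobjective integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The search zone algorithm computes the nondominated set $Z_N$ of an integer program with $p$ objectives by solving one scalarized problem per iteration. Dächert, Fleuren and Klamroth bound its number of iterations by $O(|Z_N|^{\lfloor p/2\rfloor})$. For every fixed $p$, we remove the exponent $\lfloor p/2\rfloor$ in three settings without changing the algorithm. First, the number of iterations is linear in $|Z_N|$, with a factor that depends on the constraint and objective matrices but not on the right-hand side. Second, consider any feasible set with $n$ integer variables of bounded range, and let the coefficients of $p-1$ objectives be independent and unimodal with perturbation parameter $\phi$. Then the expected number of iterations is $O((n^2\phi)^{p-1})$, whereas earlier results give the exponent $(p-1)\lfloor p/2\rfloor$. The exponent of $n$ is optimal, and the bound extends to all fixed moments. Third, on uniformly random knapsack instances with a fixed number of constraints, the number of iterations is with high probability at most $|Z_N|$ times a power of $\log n$.

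**Keywords** Multiobjective optimization · Objective space algorithms · Local upper bounds · Smoothed analysis · Graver basis

## 1 Introduction

Multiobjective integer programs arise whenever discrete decisions, such as the selection of projects, are judged by several criteria. *Objective space methods* solve them with the help of a single-objective solver. They divide the unexplored part of the objective space into search zones and examine one zone per iteration. Examples can be found in Kirlik and Sayın (2014), Dächert and Klamroth (2015), Klamroth et al. (2015) and Tamby and Vanderpooten (2020). Since an iteration amounts to solving an integer program, the number of iterations is a basic measure of their cost.

For a fixed number $p$ of objectives, Dächert et al. (2024, Theorem 1) prove that the decomposition by local upper bounds needs

$$O\big(|Z_N|^{\lfloor p/2\rfloor}\big) \tag{1}$$

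iterations, where $Z_N$ is the nondominated set. Their argument treats $Z_N$ as an arbitrary point set. We obtain stronger bounds for the same algorithm by using that the objectives are linear.

We describe our results in Sect. 1.1, fix the notation in Sect. 1.2 and recall the algorithm in Sect. 2. Section 3 contains a deterministic linear bound. The main result, a smoothed bound, is proved in Sect. 4 and applied to random knapsack instances in Sect. 5. Related work is reviewed in Sect. 6.

### 1.1 Challenges beyond three objectives

For $p\le3$ the bound (1) is linear. For $p\geq4$ it is at least quadratic, and it cannot be lowered as a function of $|Z_N|$ alone (Example 1 below). Computations nevertheless show far smaller numbers. On the largest four-objective knapsack instances of Dächert et al. (2024), about 9800 integer programs suffice for about 1800 nondominated points. Klamroth et al. (2015) observed roughly linear growth on random point sets. We prove the following statements for fixed $p$.

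1. Every instance with a finite feasible set needs at most $(1+p(\gamma+1)^{p-1})|Z_N|$ iterations, where $\gamma$ depends only on the constraint and objective matrices. If the entries and the number of constraints other than variable bounds are bounded, then $\gamma$ is bounded for any number of variables (Theorem 1).
2. Let the feasible set be any subset of $\{0,\dots,K\}^n$ with $K$ fixed, and let one objective be arbitrary. If the other objectives have independent unimodal coefficients with perturbation parameter $\phi$, the expected number of iterations is $O((n^2\phi)^{p-1})$ (Theorem 2). This is the bound that Brunsch and Röglin (2015) proved for $|Z_N|$ alone. Combining their work with (1) gives only $O((n^2\phi)^{(p-1)\lfloor p/2\rfloor})$. For $p=4$ the exponent of $n$ drops from 12 to 6, and for $p=10$ from 90 to 18.
3. For uniformly random knapsack instances with $n$ items and a fixed number of constraints, the number of iterations is at most $|Z_N|(\ln n)^{O(1)}$ with high probability, for every range of the coefficients (Theorem 3).

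### 1.2 Problem formulation and notation

We write $[k]=\{1,\dots,k\}$ and $d=p-1$. For vectors, $z\leqq u$ and $z<u$ are meant componentwise. We consider

$$\min\{Cx : x\in X\},\qquad X=\{x\in\mathbb Z^n: Ax\leqq b\}, \tag{MOIP}$$

with integer data and $p\ge2$, and we assume that $X$ is finite and nonempty. The objectives are $f_i(x)=c^ix=\sum_j c_{ij}x_j$ for $i\in[p]$, and $Z=f(X)$. A point $z\in Z$ is *nondominated* if no other $z'\in Z$ satisfies $z'\leqq z$. The preimages of nondominated points are called *efficient*.

## 2 The search region and the number of iterations

Let $N\subset\mathbb R^p$ be finite. A vector $u\in(\mathbb R\cup\{\infty\})^p$ is *free* for $N$ if its *search zone* $\{z:z<u\}$ contains no point of $N$. The maximal free vectors are the *local upper bounds* and form the set $U(N)$. The symbol $\infty$ takes the place of the usual large constant $M$.

We use three elementary facts, see Klamroth et al. (2015).

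- A free vector $u$ is maximal if and only if every finite component $u_i$ has a *defining point*, that is, some $z\in N$ with $z_i=u_i$ and $z_k<u_k$ for all $k\ne i$.
- Raising the components of a free vector one after the other, each as far as possible, yields a local upper bound.
- $U(Z)=U(Z_N)$.

The generic method of Dächert et al. (2024) uses any scalarization that either returns a nondominated point in a given search zone or shows that there is none. The $\varepsilon$-constraint and Tchebychev scalarizations, in their two-stage or suitably augmented forms, are examples.

> **Algorithm 1.** Set $N=\emptyset$. While $U(N)$ has an unmarked element, select such an element $u$ and solve the scalarization for its search zone. If a nondominated point is returned, add it to $N$. Otherwise mark $u$.

**Lemma 1** *For every selection rule, Algorithm 1 performs at most*

$$T:=|Z_N|+|U(Z)|$$

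*iterations.*

*Proof* Each nondominated point is found once. A marked vector is free for $Z$, and it is maximal among the free vectors of a subset of $Z$. It therefore belongs to $U(Z)$. No vector is marked twice. □

All our upper bounds are bounds on $T$. The following version of a standard construction shows that any improvement of (1) must involve more than $|Z_N|$.

**Example 1** Let $h=\lfloor p/2\rfloor$ and let $\Delta\ge1$ be an integer. Take nonnegative integer variables $x_1,\dots,x_{2h},w_1,\dots,w_h$ with $\sum_l w_l=1$ and $x_{2l-1}+x_{2l}=\Delta w_l$ for $l\in[h]$. Let $f_i=x_i$ for $i\le 2h$, and let $f_p=0$ if $p$ is odd. Then $|Z_N|=h(\Delta+1)$. Every choice of positive integers with $u_{2l-1}+u_{2l}=\Delta+1$ for $l\in[h]$ gives a local upper bound, with $u_p=\infty$ for odd $p$. Algorithm 1 has to mark all $\Delta^h$ of them.

## 3 A linear bound for fixed matrices

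Let $B$ consist of the rows of the $n\times n$ identity matrix, of $A$ and of $C$. For $g,v\in\mathbb Z^n$ write $g\sqsubseteq v$ if every component of $Bg$ lies between $0$ and the corresponding component of $Bv$. Let $\mathcal G$ be the set of $\sqsubseteq$-minimal nonzero integer vectors (Graver 1975). It is finite by Dickson's lemma.

Since $g\sqsubseteq v$ implies $v-g\sqsubseteq v$, induction on $\|v\|_1$ shows that every $v\neq0$ is a sum of vectors $g\in\mathcal G$ with $g\sqsubseteq v$. Moreover, if $x,y\in X$ and $g\sqsubseteq y-x$, then $x+g\in X$. Define

$$\gamma=\max_{i\in[p]}\big|\{c^ig: g\in\mathcal G,\ c^ig>0\}\big|.$$

This number does not depend on $b$.

**Theorem 1** *Every instance of (MOIP) satisfies*

$$T\le\big(1+p(\gamma+1)^{p-1}\big)\,|Z_N|.$$

*If $A$ has $m$ rows besides the bounds on single variables, and the entries of these rows and of $C$ have absolute value at most $\Delta\geq1$, then $\gamma\le(2(m+p)\Delta+1)^{m+p}$.*

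*Proof* Let $u\in U(Z_N)$. Choose a finite component $u_k$ and a defining point $z=Cx\in Z_N$ for it. Let $u_i$ be another finite component, with defining point $Cy$. Since $c^ky<u_k=c^kx$, some $g\in\mathcal G$ satisfies $g\sqsubseteq y-x$ and $c^kg<0$.

The solution $x+g$ is feasible, and each of its objective values lies between those of $x$ and $y$. Hence $c^l(x+g)<u_l$ for all $l\ne i$, and $c^i(x+g)\le u_i$. As $u$ is free for $Z$, the last inequality is an equality. Thus $u_i-z_i=c^ig>0$. Given $k$ and $z$, each of the other $p-1$ components of $u$ therefore has at most $\gamma+1$ possible values, including $\infty$. This proves the first claim.

Variable bounds do not affect the order $\sqsubseteq$. Let $B'$ consist of the other $m$ rows of $A$ and the rows of $C$. For $g\in\mathcal G$, the vector $(g,B'g)$ belongs to the Graver basis of $(B'\ \ {-I})$, that is, it is a conformally minimal nonzero integer vector in the kernel. Eisenbrand et al. (2018) show that for an integer matrix with $q$ rows and entries bounded by $\Delta$ in absolute value, such vectors have $\ell_1$-norm at most $(2q\Delta+1)^q$. Hence $\|Cg\|_\infty\le(2(m+p)\Delta+1)^{m+p}$. □

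By Example 1, the factor in front of $|Z_N|$ has to grow polynomially in $\Delta$ when $p\ge4$. The next section gives a bound that does not depend on the size of the coefficients.

## 4 Reduction of the exponent when the objectives are perturbed

Let $K,\Delta\geq1$ be integers and let $\phi\ge1$. In a *$\phi$-smooth instance*, a nonempty set $X\subseteq\{0,\dots,K\}^n$ and a function $f_p:X\to\mathbb Z$ are fixed arbitrarily. The coefficients $c_{ij}$ with $i\in[d]$ and $j\in[n]$ are independent random integers in $[-\Delta,\Delta]$, and none of them takes any value with probability larger than $\kappa=\phi/\Delta$.

The instance is *unimodal* if, for each coefficient and each $\theta\geq0$, the values of probability larger than $\theta$ are consecutive integers. For example, each coefficient may be uniform on its own interval of at least $\Delta/\phi$ integers.

Throughout this section $r\ge1$ is a fixed integer, and implicit constants depend only on $p$, $K$ and $r$. We bound the $r$th moment of $T$. The main obstacle is that the solutions defining a local upper bound may be affinely dependent, so that the perturbation does not move them independently. We first replace them by independent solutions and then count these.

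### 4.1 Breaking ties

Fix an injective map $\tau:X\to[0,1)$ such that $f_p(x)<f_p(y)$ implies $\tau(x)<\tau(y)$. Put $F_i=f_i+\tau$ for $i\in[p]$, and let $\tilde U=U(F(X))$. Every $F_i$ is injective, and $F_p$ orders $X$ in the same way as $\tau$.

**Lemma 2** $T\le2|\tilde U|$.

*Proof* A vector with integer or infinite components is free for $Z$ if and only if it is free for $F(X)$. So each $u\in U(Z)$ satisfies $u\leqq\tilde u$ for some $\tilde u\in\tilde U$. The rounded vector $\lfloor\tilde u\rfloor\geqq u$ is free for $Z$ and hence equals $u$. This gives $|U(Z)|\le|\tilde U|$.

For $z\in Z_N$, let $x$ be the preimage of $z$ with the smallest value of $\tau$. Then $F(x)$ is free for $F(X)$. Raise its first $d$ components in turn as far as possible. Each of them increases strictly, because $F_i$ is injective and a solution $y$ that stops the increase has $F_p(y)<F_p(x)$. Thus $F(x)$ is a defining point for component $p$ of the resulting vector $\tilde u$. Hence $\tilde u\in\tilde U$, and $\tilde u_p=F_p(x)$ determines $x$. This gives $|Z_N|\le|\tilde U|$. □

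### 4.2 From local upper bounds to independent solutions

**Definition 1** A *frame* is a family $Y=(y^i)_{i\in I}$ of feasible solutions, with $\emptyset\ne I\subseteq[p]$, such that $F_k(y^i)<F_k(y^k)$ for all distinct $i,k\in I$. Its *zone* is

$$X(Y)=\{x\in X: F_k(x)<F_k(y^k)\text{ for all }k\in I\}.$$

Its *root* is the member $y^\rho$ with the largest value of $\tau$, and its *edges* are the vectors $y^i-y^\rho$ with $i\in I\setminus\{\rho\}$.

If $p\in I$, then $\rho=p$. All indices other than that of the root therefore belong to random objectives. The solutions defining the finite components of some $u\in\tilde U$ form a frame with an empty zone.

Consider an $r$-tuple of frames $Y^q=(y^{q,i})_{i\in I_q}$, $q\in[r]$, with root indices $\rho_q$. Let $e\le rd$ be the total number of edges and let $L$ be their linear span. Equivalently, $L$ is spanned by all differences of two members of the same frame. The affine space $H_q=y^{q,\rho_q}+L$ contains all members of $Y^q$. We call the tuple *basic* if

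$$\dim L=e\qquad\text{and}\qquad X(Y^q)\subseteq H_q\ \text{ for all }q\in[r].$$

**Lemma 3** *For every choice of the coefficients, $|\tilde U|^r$ is at most a constant times the number of basic tuples.*

*Proof* Let $u^1,\dots,u^r\in\tilde U$. Call a tuple of frames *admissible* if, for every $q$, the space $H_q$ contains $X(Y^q)$ and all defining solutions of $u^q$. The frames of $u^1,\dots,u^r$ form an admissible tuple. Choose an admissible tuple with maximal $\dim L$ and, subject to this, with minimal $e$. We claim that it is basic.

Suppose that $\dim L<e$. Then some edge $y^{q,i}-y^{q,\rho_q}$ lies in the span of the other edges. Let $Y'$ arise from $Y^q$ by deleting $y^{q,i}$. This changes neither $L$ nor any of the spaces $H_1,\dots,H_r$. By the minimality of $e$, the set $X(Y')\setminus H_q$ is nonempty. Let $y$ minimize $F_i$ over this set.

Since $X(Y^q)\subseteq H_q$, we have $y\notin X(Y^q)$ and thus $F_i(y)\ge F_i(y^{q,i})$. Together with $y\in X(Y')$, this shows that adding $y$ to $Y'$ with index $i$ gives a frame. By the choice of $y$, the zone of this frame lies in $H_q$. The span of the edges is now $L+\mathbb R(y-y^{q,\rho_q})$, which strictly contains $L$. The new tuple is therefore admissible, contradicting the maximality of $\dim L$. This proves the claim.

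An affine space of dimension at most $rd$ projects injectively onto at most $rd$ coordinates, so it contains at most $(K+1)^{rd}$ points of $X$. Each component $u^q_i$ is either $\infty$ or equal to $F_i(x)$ for some $x\in H_q\cap X$. A given basic tuple is thus admissible for at most $((K+1)^{rd}+1)^{rp}$ choices of $(u^1,\dots,u^r)$. □

### 4.3 Counting basic tuples

For a basic tuple, choose $J\subseteq[n]$ with $|J|=e$ such that the projection $x\mapsto x_J$ is injective on $L$. The *type* of the tuple consists of the set $J$, the sets $I_q$, the order that $\tau$ induces on each $I_q$, and the patterns $\sigma^{q,i}=y^{q,i}_J$. There are $O(n^e)$ types with $e$ edges.

Fix a type, and fix all coefficients $c_{kj}$ with $j\notin J$. The remaining random data are the independent vectors $w^k=(c_{kj})_{j\in J}$ for $k\in[d]$. Put

$$E=\{(q,i): q\in[r],\ i\in I_q\setminus\{\rho_q\}\},\qquad v^{q,i}=\sigma^{q,i}-\sigma^{q,\rho_q}.$$

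The vectors $v^{q,i}$ with $(q,i)\in E$ form a basis of $\mathbb R^J$.

Consider a value of $w=(w^1,\dots,w^d)$ together with a tuple that is basic and of the fixed type for this value. The *record* of this pair consists of the integers

$$t_{q,i}=f_i(y^{q,i})-w^i\sigma^{q,\rho_q}\quad\text{for }(q,i)\in E,$$

$$s_{k,q,i}=w^kv^{q,i}\quad\text{for }(q,i)\in E,\ k\in[d]\setminus\{i\}.$$

Note that $|t_{q,i}|\le nK\Delta$.

**Lemma 4** *The record determines both the tuple and $w$.*

*Proof* We reconstruct each frame separately and omit the index $q$. Let $X_i=\{x\in X:x_J=\sigma^i\}$ for $i\in I$. Put $\hat F_p=F_p$ and $\hat F_k=F_k-w^k\sigma^\rho$ for $k\in[d]$. For $x\in X_i$ and $k\in[d]$ we have

$$\hat F_k(x)=\sum_{j\notin J}c_{kj}x_j+\tau(x)+w^k(\sigma^i-\sigma^\rho).$$

Hence all functions $\hat F_k$ are known on $X_\rho$. On $X_i$ with $i\ne\rho$, the record gives $\hat F_k$ for $k\ne i$, and it gives $\hat F_i$ up to an additive constant. Moreover,

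$$\hat F_k(y^k)=t_k+\tau(y^k)\qquad\text{for }k\in I\setminus\{\rho\}. \tag{2}$$

We claim that $y^i$ is the unique minimizer of $\hat F_i$ over all $x\in X_i$ that satisfy

$$\begin{aligned}\hat F_k(x)&<\hat F_k(y^k)&&\text{for }k\in I\text{ with }\tau(y^k)>\tau(y^i),\\ \hat F_k(x)&<t_k&&\text{for }k\in I\text{ with }\tau(y^k)<\tau(y^i).\end{aligned}\tag{3}$$

The solution $y^i$ satisfies the first group of constraints by Definition 1. In the second group $k\ne\rho$, so $\hat F_k(y^i)<t_k+\tau(y^k)$ by (2). The fractional part of $\hat F_k(y^i)$ is $\tau(y^i)>\tau(y^k)$, and hence $\hat F_k(y^i)<t_k$.

Now suppose that $x\in X_i$ satisfies (3) and $\hat F_i(x)<\hat F_i(y^i)$. Then $x$ lies in the zone of the frame. Since the tuple is basic, $x-y^i\in L$. As $x_J=y^i_J$, we get $x=y^i$, a contradiction. The claim follows because $\hat F_i$ is injective.

We can therefore recover the members in decreasing order of $\tau$, which is part of the type. For the root, only the second group in (3) occurs. Once the root is found, $\hat F_\rho(y^\rho)$ is known. For each later member, the right-hand sides of (3) are known from this value, from (2) and from the record.

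Finally, for $(q,i)\in E$,

$$w^iv^{q,i}=t_{q,i}-\sum_{j\notin J}c_{ij}y^{q,i}_j.$$

Together with the numbers $s_{k,q,i}$, this gives the product of each $w^k$ with every vector of a basis. □

The next lemma is the only place where unimodality is used.

**Lemma 5** *Let $0\le h\le e\le rd$, and let $V$ be an integer $(e-h)\times e$ matrix with entries in $[-K,K]$. Let $\pi$ be the product of $e$ probability mass functions $\pi_1,\dots,\pi_e$ on $\{-\Delta,\dots,\Delta\}$, each bounded by $\kappa=\phi/\Delta$. Then*

$$\Sigma:=\sum_{s}\max\{\pi(w):Vw=s\}=O(\kappa^h\phi^{e-h}),$$

*where $s$ runs over the attained values of $Vw$. If all $\pi_j$ are unimodal, then $\Sigma=O(\kappa^h)$.*

*Proof* There are $O(\Delta^{e-h})$ values of $s$, and each term is at most $\kappa^e$. This gives the first bound.

In the unimodal case, the sets $R_j(\theta)=\{a:\pi_j(a)>\theta\}$ are intervals of integers with $\int_0^\kappa|R_j(\theta)|\,d\theta=1$. Let $R(\theta)=\prod_jR_j(\theta_j)$ for $\theta\in[0,\kappa]^e$. Then $\pi(w)=\int\mathbf 1[w\in R(\theta)]\,d\theta$, and therefore

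$$\Sigma\le\int_{[0,\kappa]^e}\big|\{Vw:w\in R(\theta)\}\big|\,d\theta. \tag{4}$$

Any $e-h+1$ columns of $V$ support a nonzero integer vector $v$ with $Vv=0$. There are only finitely many matrices $V$ to consider, so we may assume that $\|v\|_\infty\le\Gamma$ for an integer constant $\Gamma$.

Represent each value of $Vw$ on a box $R=\prod_jR_j$ by its lexicographically smallest preimage $w\in R$. This preimage cannot have $e-h+1$ coordinates at distance at least $\Gamma$ from both ends of their intervals. Otherwise $w+v$ and $w-v$ would both be preimages in $R$ for a suitable $v$, and one of them would be lexicographically smaller. So at least $h$ coordinates of $w$ are at distance less than $\Gamma$ from an end, and

$$\big|\{Vw:w\in R\}\big|\le(2\Gamma)^h\sum_{S\subseteq[e],\ |S|=e-h}\ \prod_{j\in S}|R_j|.$$

Inserting this into (4) gives $\Sigma\le\binom eh(2\Gamma\kappa)^h$. □

**Theorem 2** *Let $p$, $K$ and $r$ be fixed. Every unimodal $\phi$-smooth instance satisfies*

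$$\mathbb E[T^r]=O\big((n^2\phi)^{r(p-1)}\big).$$

*In particular, the expected number of iterations of Algorithm 1 is $O((n^2\phi)^{p-1})$. Without unimodality, $\mathbb E[T^r]=O\big((n^2\phi^{p-1})^{r(p-1)}\big)$. The constants do not depend on $X$, $f_p$, $\Delta$ or the distributions.*

*Proof* Fix a type with $e$ edges and condition on the coefficients outside the columns $J$. For $k\in[d]$, let $P_k$ be the probability mass function of $w^k$. Let $V_k$ be the matrix whose rows are the vectors $v^{q,i}$ with $(q,i)\in E$ and $i\ne k$. It has $e-h_k$ rows, where $h_k$ is the number of pairs $(q,i)\in E$ with $i=k$. All pairs in $E$ have $i\le d$, so $\sum_{k=1}^dh_k=e$.

The expected number of basic tuples of this type is the sum of $\prod_kP_k(w^k)$ over all pairs formed by a value $w$ and such a tuple. By Lemma 4, distinct pairs have distinct records. A record consists of the numbers $t_{q,i}$ and the vectors $V_kw^k$. The expectation is thus at most

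$$(2nK\Delta+1)^e\prod_{k=1}^d\ \sum_s\max\{P_k(w^k):V_kw^k=s\}.$$

By Lemma 5, this is $O((n\Delta)^e\kappa^e)=O((n\phi)^e)$ in the unimodal case. In general there is an additional factor $\phi^{(d-1)e}$. We sum over the $O(n^e)$ types and over $e\le rd$. The expected number of basic tuples is then $O((n^2\phi)^{rd})$ and $O((n^2\phi^d)^{rd})$, respectively. Lemmas 2 and 3 complete the proof. □

**Remark 1** Theorem 2 also holds in the continuous model of Brunsch and Röglin (2015). There $f_p$ is real-valued, and the coefficients have densities on $[-1,1]$ that are bounded by $\phi$. Quasiconcave densities play the role of unimodal distributions.

To see this, replace $f_p$ by its ranks and $c_{ij}$ by $\lfloor\Delta c_{ij}\rfloor$. The result is a $\phi$-smooth instance, and it is unimodal if the densities are quasiconcave. The number $T$ depends only on the orders that the objectives induce on $X$. Almost surely these orders are unchanged for all large $\Delta$, so the claim follows from Fatou's lemma.

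## 5 Random knapsack instances

Fix $p\geq2$, $m\ge1$ and $\beta\in(0,1)$. We consider

$$\max\{Cx: Ax\leqq b,\ x\in\{0,1\}^n\},$$

where all entries of $C\in\mathbb Z^{p\times n}$ and $A\in\mathbb Z^{m\times n}$ are independent and uniform on $\{1,\dots,\Delta\}$. The capacity $b_l$ is $\beta\sum_ja_{lj}$, rounded to an integer. This is the usual kind of benchmark instance, see Kirlik and Sayın (2014). Algorithm 1 is applied to the objective matrix $-C$.

The range $\Delta$ may depend on $n$. Constants depend only on $p$, $m$ and $\beta$, and *with high probability* means with probability tending to one as $n\to\infty$. We put

$$D=d+m,\qquad k=2\lceil D\log_2n\rceil,\qquad\omega=\min\{n,\Delta\}.$$

To express Theorem 2 in terms of the output, we need an auxiliary lower bound on $|Z_N|$. We obtain it with the method of Dyer and Frieze (1989), who round a solution of the linear relaxation and repair it by a random subset sum.

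### 5.1 Random subset sums

**Lemma 6** *Fix $\varepsilon>0$, and let $\zeta_{l,0},\zeta_{l,1}$ for $l\in[k]$ be independent and uniform on $[-\varepsilon,\varepsilon]^D$. There is $c_0>0$ such that the following holds for all large $n$ and every $\theta\in\mathbb R^D$ with $\|\theta\|_\infty\le D+1$. With probability at least $c_0$, some $\sigma\in\{0,1\}^k$ satisfies $\|\sum_l\zeta_{l,\sigma_l}-\theta\|_\infty\le1/n$.*

*Proof* By the local limit theorem for densities (Feller 1971, Sect. XV.5), the standardized density of a sum of independent copies of a uniform variable converges uniformly to the normal density. So the density of a sum of $h\ge1$ of our vectors is $O(h^{-D/2})$ everywhere. For $h=k$ it is $\Omega(k^{-D/2})$ on $[-D-2,D+2]^D$.

Let $\nu$ be the number of successful choices $\sigma$, and let $\mu=2^kk^{-D/2}(2/n)^D$. Then $\mathbb E\nu=\Omega(\mu)$, and $\mu\ge1$ for large $n$. Given the vectors selected by $\sigma$, a choice that differs from $\sigma$ in $h\geq1$ places succeeds with probability $O(h^{-D/2}(2/n)^D)$. Since $\sum_{h\ge1}\binom khh^{-D/2}=O(2^kk^{-D/2})$, we get $\mathbb E\nu^2\le(1+O(\mu))\,\mathbb E\nu$. Hence $\Pr(\nu>0)\ge(\mathbb E\nu)^2/\mathbb E\nu^2=\Omega(1)$. □

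### 5.2 Comparison with the size of the nondominated set

**Lemma 7** *If $\Delta\ge\ln^4n$, then $|Z_N|=\Omega\big((n\omega/\ln^3n)^d\big)$ with high probability.*

*Proof* Let $G$ be the matrix with columns

$$g_j=\tfrac1\Delta(c_{1j},\dots,c_{dj},-a_{1j},\dots,-a_{mj})\in\mathbb R^D.$$

For $\lambda\in\mathbb R^D$, define the reduced profits $\bar c_j(\lambda)=c_{pj}/\Delta+\lambda g_j$. Let $Q=[0,1]^d\times[-1,0]^m$. We generate the data by rounding, so that $(g_j,c_{pj}/\Delta)$ differs by at most $1/\Delta$ in each component from a vector $(\xi_j,\eta_j)$. These vectors are independent and uniform on $Q\times[0,1]$. We write $a^+=\max\{a,0\}$.

*Step 1: Multipliers.* The function $\Psi(\lambda)=\mathbb E(\eta+\lambda\xi)^+$ has the continuous gradient $\mathbb E[\xi\,\mathbf 1[\eta+\lambda\xi>0]]$. Consider $\lambda=(1,\dots,1,\mu,\dots,\mu)$ with $d$ ones. The last $m$ components of the gradient coincide, equal $-1/2$ for $\mu=0$, and tend to $0$ as $\mu\to\infty$. So there is $\lambda^*>0$ such that the last $m$ components of $s^*=\nabla\Psi(\lambda^*)$ equal $-\beta/2$.

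As $0<\beta<1$, the hyperplane $\eta+\lambda^*\xi=0$ contains an interior point $(\xi^*,\eta^*)$ of $Q\times[0,1]$. Choose $\varepsilon>0$ so small that the cubes $\Lambda=\lambda^*+[-\varepsilon,\varepsilon]^D$ and $Q^*=\xi^*+[-\varepsilon,\varepsilon]^D$ satisfy $Q^*\subseteq Q$ and

$$\min_i\lambda_i\ge\varepsilon,\qquad\varepsilon\le-\lambda\xi\le1-\varepsilon\qquad\text{for all }\lambda\in\Lambda,\ \xi\in Q^*. \tag{5}$$

For $\lambda\in\Lambda\setminus\{\lambda^*\}$ we have

$$\Psi(\lambda)-\Psi(\lambda^*)-(\lambda-\lambda^*)s^*=\mathbb E\big[(\eta+\lambda\xi)^+-(\eta+\lambda\xi)\mathbf 1[\eta+\lambda^*\xi>0]\big]>0.$$

Indeed, the integrand is nonnegative. It is positive when $\eta$ lies strictly between $-\lambda\xi$ and $-\lambda^*\xi$, and this has positive probability by (5). By compactness, the difference is bounded away from zero on the boundary of $\Lambda$.

By the law of large numbers, $b_l/(n\Delta)\to\beta/2$ and $\frac1n\sum_j\bar c_j(\lambda)^+\to\Psi(\lambda)$ in probability. The latter convergence is uniform on $\Lambda$, since the functions have a common Lipschitz constant. Hence there is a fixed cube $W\subset\mathbb R^d$ of positive volume, centered at $(s_1^*,\dots,s_d^*)$, for which the following holds with high probability. For every $t\in nW$ and $s=(t,-b/\Delta)$, the convex function

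$$\lambda\mapsto\sum_j\bar c_j(\lambda)^+-\lambda s$$

is larger on the boundary of $\Lambda$ than at $\lambda^*$. It then has a global minimizer $\lambda\in\Lambda$.

The optimality condition at $\lambda$ gives some $y\in[0,1]^n$ with $Gy=s$, where $y_j=1$ if $\bar c_j(\lambda)>0$ and $y_j=0$ if $\bar c_j(\lambda)<0$. A vertex of the polytope of all such $y$ has at most $D$ fractional entries. Rounding them down yields $\bar x\in\{0,1\}^n$ with

$$\|s-G\bar x\|_\infty\le D,\qquad\sum_j\bar c_j(\lambda)\bar x_j=\sum_j\bar c_j(\lambda)^+. \tag{6}$$

*Step 2: Repair sets.* Let $\delta=\alpha\ln^2n/\omega$ for a large constant $\alpha$. Note that $k\delta\to0$. We claim that, with high probability, for all $\lambda\in\Lambda$ and all $\theta$ with $\|\theta\|_\infty\le D+1$ there are sets $S^+,S^-$ of $k/2$ items each such that

$$0<\pm\bar c_j(\lambda)\le3\delta\ \text{ for }j\in S^\pm,\qquad\Big\|\sum_{j\in S^-}g_j-\sum_{j\in S^+}g_j-\theta\Big\|_\infty\le k\delta. \tag{7}$$

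First fix $\lambda$ and $\theta$. Label item $j$ *positive* if $\xi_j\in Q^*$ and $\eta_j+\lambda\xi_j\in[\delta,2\delta]$. Label it *negative* if $\xi_j\in Q^*$ and $\eta_j+\lambda\xi_j\in[-2\delta,-\delta]$. By (5), for large $n$ each label has probability $(2\varepsilon)^D\delta$. Also by (5), given all labels, the vectors $\xi_j$ of the labeled items are independent and uniform on $Q^*$.

By Chernoff's bound, there are $\Omega(\alpha\ln^2n)$ items of each label, except with probability $\exp(-\Omega(\ln^2n))$. From them we form $\Omega(\alpha\ln n)$ disjoint groups. Each group consists of $k/2$ pairs of positive items and $k/2$ pairs of negative items. We apply Lemma 6 to each group, using the vector $\xi^*-\xi_j$ for a positive item and $\xi_j-\xi^*$ for a negative one.

The groups are independent, and the terms $\pm\xi^*$ cancel. For $\alpha$ large, with probability at least $1-n^{-2D-1}$ some group therefore supplies sets $S^+$ of positive and $S^-$ of negative items with

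$$\Big\|\sum_{j\in S^-}\xi_j-\sum_{j\in S^+}\xi_j-\theta\Big\|_\infty\le\frac1n.$$

We take a union bound over $O(n^{2D})$ pairs $(\lambda,\theta)$ that form a $1/n$-net in the maximum norm. Passing to an arbitrary pair and to the rounded data changes each reduced profit by $O(1/\omega)=o(\delta)$. It increases the error of the sum to at most $2/n+k/\Delta\le k\delta$. This proves the claim.

*Step 3: Covering.* Assume that the events of Steps 1 and 2 occur, and let $t\in nW$. Take $s$, $\lambda$ and $\bar x$ from Step 1, and apply (7) with $\theta=s-G\bar x+k\delta\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The solution $\bar x$ contains the items of $S^+$ and none of $S^-$. Removing $S^+$ and adding $S^-$ gives $x\in\{0,1\}^n$ with

$$s\leqq Gx\leqq s+2k\delta\mathbf 1.$$

In particular, $x$ is feasible. Let $x'$ be an efficient solution with $Cx'\geqq Cx$. Then $Gx'\geqq s$. By (6) and (7),

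$$\frac{c^px'}{\Delta}+\lambda Gx'\le\sum_j\bar c_j(\lambda)^+\le\frac{c^px}{\Delta}+\lambda Gx+3k\delta.$$

Since $c^px'\ge c^px$, it follows that $\lambda(Gx'-s)=O(k\delta)$. By (5), every component of $Gx'-s$ is then $O(k\delta)$.

Thus every $t\in nW$ lies within distance $O(k\delta)$ of $(z_1,\dots,z_d)/\Delta$ for some nondominated profit vector $z$. Comparing volumes gives $|Z_N|=\Omega((n/(k\delta))^d)$, which is the assertion. □

**Theorem 3** *For random knapsack instances with fixed $p$, $m$ and $\beta$, the following holds.*

1. *If $\Delta\ge\ln^4n$, then with high probability*
$$T\le|Z_N|(\ln n)^{3p-2}\le|Z_N|(\ln|Z_N|)^{3p-2}.$$
2. *If $\Delta<\ln^4n$, then every instance satisfies $T=O\big(|Z_N|(\ln n)^{4(p-1)(m+p)}\big)$.*

*Proof* The second statement follows from Theorem 1.

For the first, condition on $A$ and $c^p$. This gives a unimodal $1$-smooth instance with $K=1$, so $\mathbb ET=O(n^{2d})$ by Theorem 2. Moreover, the elements of $Z_N$ are determined by their first $d$ components, and so are the elements of $U(Z)$. Each component takes at most $n\Delta+2$ values, so $T\le2(n\Delta+2)^d$. Together these bounds give $\mathbb ET=O((n\omega)^d)$.

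By Markov's inequality, $T\le(n\omega)^d\sqrt{\ln n}$ with high probability. Lemma 7 now gives $T/|Z_N|=O((\ln n)^{3d+1/2})$, which is at most $(\ln n)^{3p-2}$ for large $n$. It also gives $|Z_N|\ge n$ for large $n$. □

**Remark 2** Take $\Delta=n$ in Lemma 7 and fix $A$ and $c^p$ suitably. This yields unimodal $1$-smooth instances with $\mathbb E|Z_N|=\Omega((n^2/\ln^3n)^{p-1})$. The exponent of $n$ in Theorem 2 is therefore optimal. No method that finds one nondominated point per solver call can achieve a smaller one.

## 6 Related bounds in the literature

### 6.1 Worst-case bounds

The linear bound for three objectives is due to Dächert and Klamroth (2015). The estimate of $|U(N)|$ behind (1) goes back to Boissonnat et al. (1998) and Kaplan et al. (2008), and Klamroth et al. (2015) applied it to search regions. Joswig and Loho (2020) treat the same question by tropical convexity. These bounds concern arbitrary point sets.

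The idea behind Theorem 1 comes from the theory of test sets for integer programs. It is related to the fact that a fixed generic matrix has only finitely many maximal lattice-free bodies up to translation, see Bárány et al. (1994). We are not aware of an earlier use of this idea for counting scalarizations.

### 6.2 Smoothed bounds

The smoothed number of nondominated points has been studied by Beier and Vöcking (2004), Beier et al. (2007), Röglin and Teng (2009), and Moitra and O'Donnell (2012). The closest earlier work is Brunsch and Röglin (2015, Theorem 4). In the continuous model they bound the $r$th moment of $|Z_N|$ by $O((n^2\phi)^{rd})$ for quasiconcave densities, and by $O((n^2\phi^{d+1})^{rd})$ in general. Inserting $r=\lfloor p/2\rfloor$ into these bounds and using (1) gives the best earlier smoothed estimates for Algorithm 1 that we know of. Theorem 2 shows that their bounds hold for the whole number of iterations. Regarding the factor $\phi^d$, Brunsch et al. (2014) give a smoothed lower bound of $\Omega(n^{d-1.5}\phi^d)$ on $|Z_N|$.

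Section 4 borrows two ideas from this line of work. One is to identify solutions from a few coordinates and a few linear combinations of the coefficients. The other is to reduce unimodal distributions to uniform ones. The new ingredients are the exchange argument of Lemma 3, which handles local upper bounds with dependent defining solutions, and the reconstruction in Lemma 4, which works with integer data and ties.

## 7 Summary and further ideas

We have analyzed the algorithm of Dächert et al. (2024) for a fixed number of objectives, with any selection rule. Its number of iterations is linear in $|Z_N|$ for fixed matrices, and within a polylogarithmic factor of $|Z_N|$ with high probability on random knapsack instances. For bounded variables and unimodal perturbations of all but one objective, its expectation is $O((n^2\phi)^{p-1})$ on every feasible set.

Our constants grow quickly with $p$ and are not meant to predict running times. We do not know whether the factor $\phi^{p-1}$ remains valid without unimodality, or whether the logarithmic factors in Theorem 3 can be removed. It would also be of interest to extend Theorem 3 to random assignment and travelling salesman instances.
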